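# Fluctuations and large deviations of counting processes in $p$-variation

Claude

*Autonomous unpublished manuscript*

**Abstract.** For $1<p<2$, an average of $n$ independent counting processes approaches its mean in $p$-variation at the same rate as an empirical distribution function, although the events of one individual may be dependent. We ask where this dependence becomes visible in the distribution of the error. Under moment and pair correlation conditions, the $p$-variation of the error is shown to be asymptotically normal, with a variance determined by the mean and variance of the total number of events. Its upper tail is shown to decay exponentially in $n^{(2-p)/p}$, at an exact rate which depends on the covariance function of the process. The moment condition for the tail result is necessary and sufficient. The rate is computed for frailty models and for the empirical distribution function, where it has a point of non-differentiability.

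## 1 Introduction

The $p$-variation distance between an empirical mean and its expectation controls the remainder in the expansion of many statistical functionals. For $1<p<2$, Qian [12] showed that this distance is $O_{\mathrm P}(n^{(1-p)/p})$ for the empirical distribution function. Overgaard [9] obtained the same order for averages of counting processes, with no restriction on how the events of one individual depend on each other. His proof of an almost sure bound also passes through a tail estimate with the unusual exponent $n^{(2-p)/p}$. This raises a question: at what level of precision does the error reveal the dependence between events, and is that exponent the true one?

We answer the question with a central limit theorem and an exact large deviation result. The normal limit depends on the process only through the first two moments of the total count. The upper tail has exactly the exponent $n^{(2-p)/p}$, and it can distinguish processes with the same mean function and the same total count. Both results appear to be new even for the empirical distribution function.

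Related moment inequalities go back to Bretagnolle [1] and Pisier and Xu [11]. Lewko and Lewko [8] found the exact first-order behaviour of the $2$-variation of a random walk. For the central limit theorem we adapt the martingale and stabilization method of Kesten and Lee [5] and Penrose and Yukich [10]. The tail result uses the concentration inequalities of Klein and Rio [6]. It is not an instance of the moderate deviation principle in Banach spaces [7], because the normalized sums do not tend to zero in norm.

## 2 Main results

Throughout, $1<p<2$ and $q=p/(p-1)$. We write $v_p(f)$ for the supremum of $\sum_j|f(t_j)-f(t_{j-1})|^p$ over finite increasing sequences, and put $\|f\|_{(p)}=v_p(f)^{1/p}$ and $\|f\|_{[p]}=\|f\|_{(p)}+\|f\|_\infty$.

Let $N$ be a right-continuous counting process on $[0,\infty)$ with $N(0)=0$, jumps of size one, and total count $K=N(\infty)$. Its mean function $F$ is assumed continuous, with $m=F(\infty)\in(0,\infty)$. Functions are identified with their Stieltjes measures. For independent copies $N_1,N_2,\dots$ with total counts $K_1,K_2,\dots$, set
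$$F_n=\frac1n\sum_{i=1}^nN_i,\qquad S_n=n(F_n-F),\qquad V_n=v_p(S_n)=n^pv_p(F_n-F).$$
For $J=(a,b]$, let $V_n(J)$ be the $p$-variation of $S_n$ on $[a,b]$. The letter $C$ denotes constants that do not depend on $n$.

Almost surely, the $N_i$ have no common jumps and no jumps on intervals where $F$ is constant. The time change $t\mapsto F(t)$ therefore preserves $V_n$ and all conditions below. In the proofs we take $F(t)=t$ on the time interval $[0,m]$.

The starting point is the following result, from Theorem 3 and the proof of Theorem 4 in [9].

**Proposition 1.** *If $\mathrm EK^{p+\varepsilon}<\infty$ for some $\varepsilon>0$, then $\mathrm E\|F_n-F\|_{[p]}\le Cn^{-1/q}$. If $K$ is bounded, there is a $\lambda$ such that, for large $n$ and all $t>0$,*
$$\mathrm P\big(n^{1/q}\|F_n-F\|_{[p]}\ge t\big)\le\exp\big(-(t-\lambda)n^{(2-p)/p}\big).\tag{1}$$

The constants in our results are defined through the Poisson process. For a locally finite set $\zeta\subset\mathbb R$ and a bounded interval $I$, let $\zeta(I)$ be the number of points in $I$ and let $\bar\zeta(I)=\zeta(I)-|I|$. Define
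$$v(\zeta;J)=\sup\sum_j|\bar\zeta(I_j)|^p,\tag{2}$$
where the supremum is over finite families of disjoint intervals $I_j\subseteq J$ of any type, including singletons. For $J=(a,b]$, this is the $p$-variation of $t\mapsto\bar\zeta((a,t])$ on $[a,b]$, since left limits can be approximated by function values.

We say that $N$ has *bounded pair correlation* if there is a constant $D$ such that
$$\mathrm E\big[N(A)(N(A)-1)\big]\le DF(A)^2\quad\text{for every finite union of intervals }A.\tag{3}$$

**Proposition 2.** *Let $\Pi$ be a Poisson process of rate one on $\mathbb R$.*

*(a) The limit $c_p=\lim_{L\to\infty}\mathrm Ev(\Pi;(0,L])/L$ exists and lies in $[1,\infty)$.*

*(b) Almost surely, $v(\Pi\cup\{0\};(-a,b])-v(\Pi;(-a,b])$ has the same value $\xi=\xi(\Pi)$ for all sufficiently large $a,b$. The variable $\xi$ has moments of all orders and is not almost surely constant.*

*(c) If $K$ has moments of all orders, then $\mathrm EV_n(J)/n\to c_pF(J)$ for every interval $J$. If (3) also holds, then $\mathrm EV_n=c_pmn+o(\sqrt n)$.*

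The variable $\xi$ is the effect of adding one event. The next lemma describes the effect of adding one individual,
$$A_{n,i}=V_n-v_p(S_n-N_i).$$
The lemma and Proposition 2 are proved in Appendix B.

**Lemma 3.** *Suppose that $K$ has moments of all orders and that (3) holds.*

*(a) For every $r\ge1$, $\sup_{n,i}\mathrm E|A_{n,i}|^r<\infty$.*

*(b) Fix $\theta\in(0,1)$ and let $i=\lceil\theta n\rceil$. Keep $N_1,\dots,N_{i-1}$ and draw two independent copies of $N_i$, indexed by $j$. For each $j$, draw two independent copies of $(N_{i+1},\dots,N_n)$, indexed by $k$. The four resulting versions $A^{jk}$ of $A_{n,i}$ converge jointly in distribution to*
$$\sum_{l=1}^{K^{(j)}}\xi(\Pi^{jl}\cup\Pi^{jkl}),\qquad j,k\in\{1,2\}.$$
*Here the $K^{(j)}$ are copies of $K$, the $\Pi^{jl}$ and $\Pi^{jkl}$ are Poisson processes of rates $\theta$ and $1-\theta$, and all of these are independent.*

Give the points of $\Pi$ independent uniform marks in $(0,1)$, and let $\mathcal G_\theta$ be generated by the marked points with mark at most $\theta$. Put
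$$\alpha_p=\mathrm E\xi,\qquad\rho(\theta)=\operatorname{Var}\mathrm E(\xi\mid\mathcal G_\theta),\qquad\beta_p^2=\int_0^1\rho(\theta)\,d\theta.\tag{4}$$
By martingale convergence, $\rho(\theta)\to\operatorname{Var}\xi>0$ as $\theta\uparrow1$, so $\beta_p^2>0$. The constants $c_p$, $\alpha_p$ and $\beta_p$ depend only on $p$.

**Theorem 4.** *Suppose that $K$ has moments of all orders and that (3) holds. Then*
$$\sqrt n\,\big(n^{p-1}v_p(F_n-F)-c_p\,\mathrm EK\big)\xrightarrow{d}\mathcal N\big(0,\ \beta_p^2\,\mathrm EK+\alpha_p^2\operatorname{Var}K\big).$$

*Proof.* By Proposition 2(c), it suffices to consider $(V_n-\mathrm EV_n)/\sqrt n$. Let $\mathcal F_i=\sigma(N_1,\dots,N_i)$. Since $S_n-N_i$ does not involve $N_i$,
$$V_n-\mathrm EV_n=\sum_{i=1}^n\Delta_i,\qquad\Delta_i=\mathrm E(A_{n,i}\mid\mathcal F_i)-\mathrm E(A_{n,i}\mid\mathcal F_{i-1}).$$
Lemma 3(a) gives $n^{-2}\sum_i\mathrm E\Delta_i^4\to0$. By the martingale central limit theorem [4, Corollary 3.1], it remains to show that $n^{-1}\sum_i\mathrm E(\Delta_i^2\mid\mathcal F_{i-1})$ converges in probability to the stated variance.

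Take $i=\lceil\theta n\rceil$ and write $\mathrm E(\Delta_i^2\mid\mathcal F_{i-1})=Q_2-Q_1^2$, where
$$Q_1=\mathrm E(A_{n,i}\mid\mathcal F_{i-1}),\qquad Q_2=\mathrm E\big(\mathrm E(A_{n,i}\mid\mathcal F_i)^2\mid\mathcal F_{i-1}\big).$$
Conditional independence gives
$$\mathrm EQ_1=\mathrm EA^{11},\quad\mathrm EQ_1^2=\mathrm E(A^{11}A^{21}),\quad\mathrm EQ_2=\mathrm E(A^{11}A^{12}),\quad\mathrm EQ_2^2=\mathrm E(A^{11}A^{12}A^{21}A^{22}).$$
By Lemma 3, these moments converge to those of the limit variables. In the limit, the pairs with $j=1$ and $j=2$ are independent and identically distributed, so the variances of $Q_1$ and $Q_2$ tend to zero. Their means satisfy
$$\mathrm EQ_1\to\alpha_pm,\qquad\mathrm EQ_2\to m\big(\rho(\theta)+\alpha_p^2\big)+\alpha_p^2\,\mathrm E[K(K-1)].$$
Hence $\mathrm E(\Delta_i^2\mid\mathcal F_{i-1})\to m\rho(\theta)+\alpha_p^2\operatorname{Var}K$ in $L^1$ for each $\theta$. The $L^1$ norms are uniformly bounded, so integration over $\theta$ and dominated convergence complete the proof. ∎

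We turn to the tail. Call $g=\sum_ju_j\mathbf 1_{I_j}$ *admissible* if the $I_j$ are finitely many disjoint intervals of the form $(a,b]$ and $\sum_j|u_j|^q\le1$. Call $\sum_jF(I_j)$ its *mass*. For $0<\ell\le m$ and $x>0$, define
$$\sigma^2(\ell)=\sup\Big\{\operatorname{Var}\int g\,dN:\ g\text{ admissible with mass at most }\ell\Big\},\tag{5}$$
$$\Psi(x)=\inf_{0<\ell\le m}\frac{(x+c_p\ell)^{2/p}}{2\sigma^2(\ell)}.\tag{6}$$
We have $\sigma^2(\ell)\le\mathrm EK^2$ since $|g|\le1$. Also $\sigma^2(\ell)>0$, since an integer-valued variable with mean in $(0,1)$ is not constant. When $\mathrm EK^2<\infty$, the function $\Psi^{p/2}$ is a finite infimum of affine functions, so $\Psi$ is continuous on $(0,\infty)$.

Formula (6) describes how an excess $x$ is produced. A few long intervals of total mass $\ell$ must supply $x$, together with the amount $c_p\ell$ that short intervals would otherwise have collected in the same place.

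Put $a_n=n^{1/p}$ and $b_n=n^{(2-p)/p}$, so that $b_n=a_n^2/n=a_n^{2-p}$. The relevant moment condition is
$$\mathrm E\exp(\lambda K^{2-p})<\infty\quad\text{for every }\lambda>0.\tag{7}$$

**Lemma 5.** *Assume (7). Let $Z_n=\sup_g\int g\,dS_n$ over a countable class of functions with $|g|\le1$ and $\operatorname{Var}\int g\,dN\le s^2$. If $\mathrm EZ_n=O(a_n)$, then for $t>0$,*
$$\limsup_n b_n^{-1}\log\mathrm P(|Z_n-\mathrm EZ_n|\ge ta_n)\le-\frac{t^2}{2s^2}.$$

*Proof.* We use Theorems 1.1(c) and 1.2(c) of [6]. Let $Z=\sup_f\sum_{i\le n}f(X_i)$ over a countable class, where the $X_i$ are independent and each $f(X_i)$ is centred, is bounded in absolute value by $d$, and has variance at most $s^2$. Then
$$\mathrm P(|Z-\mathrm EZ|\ge y)\le2\exp\Big(-\frac{y^2}{2ns^2+4d\,\mathrm EZ+3dy}\Big).$$

Let $d_n=n^{1/(2q)}$, and define $Z_n'$ as $Z_n$ but for the processes $N_i\mathbf 1(K_i\le d_n)$, centred at their own mean. With $Q_n=\sum_{i\le n}K_i\mathbf 1(K_i>d_n)$, we have $|Z_n-Z_n'|\le Q_n+\mathrm EQ_n$ and $\mathrm EQ_n\to0$. The truncated summands are bounded by $2d_n$ and have variance at most $s^2+o(1)$, uniformly in $g$. Since $d_na_n=o(n)$, the inequality above proves the assertion for $Z_n'$.

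Subadditivity of $y\mapsto y^{2-p}$ and Markov's inequality give
$$\mathrm P(Q_n\ge\varepsilon a_n)\le\exp\Big(-\lambda\varepsilon^{2-p}b_n+n\,\mathrm E\big[e^{\lambda K^{2-p}};K>d_n\big]\Big).$$
The last term in the exponent tends to zero by (7). Letting $\lambda\to\infty$ and then $\varepsilon\to0$ transfers the assertion to $Z_n$. ∎

**Theorem 6.** *Suppose that $\mathrm EK^2<\infty$. Then*
$$\lim_{n\to\infty}n^{-(2-p)/p}\log\mathrm P\big(n^{p-1}v_p(F_n-F)\ge c_pm+x\big)=-\Psi(x)\quad\text{for all }x>0\tag{8}$$
*if and only if (7) holds. Under (7), the corresponding limit for the event $n^{p-1}v_p(F_n-F)\le c_pm-x$ is $-\infty$.*

*Proof.* Write $c=c_p$, and first assume (7). By duality, $(\sum_j|S_n(I_j)|^p)^{1/p}$ is the supremum of $\int g\,dS_n$ over admissible $g$ built on the $I_j$. By right-continuity, the suprema below can be taken over countable classes.

*Short intervals.* Let $U$ be a finite union of intervals. Let $Z_n^\delta(U)$ be the supremum of $\sum_j|S_n(I_j)|^p$ over disjoint intervals in $U$ of length less than $\delta$. It is at least the sum of $V_n(J)$ over a fixed subdivision of $U$ into such intervals, and at most the sum over the components of $U$. Proposition 2(c) therefore gives $\mathrm EZ_n^\delta(U)/n\to c|U|$.

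Replacing $N_i$ by a copy with total count $K_i'$ changes $Z_n^\delta(U)^{1/p}$ by at most $K_i+K_i'$. By the Efron–Stein inequality, this variable has variance $O(n)=o(a_n^2)$. Its $L^p$ norm and its mean thus differ by $o(a_n)$, so
$$\mathrm E\big[Z_n^\delta(U)^{1/p}\big]/a_n\to(c|U|)^{1/p}.$$

An admissible $g$ built on intervals shorter than $\delta$ has $\int|g|^q\,dF\le\delta$. For any $B>0$, the Cauchy–Schwarz and Hölder inequalities give
$$\operatorname{Var}\int g\,dN\le\mathrm E\Big[K\int g^2\,dN\Big]\le Bm^{1-2/q}\delta^{2/q}+\mathrm E[K^2;K>B].$$
Let $\omega(\delta)$ be the infimum of the right side over $B$. Then $\omega(\delta)\to0$ as $\delta\to0$. By Lemma 5 and concavity of $y\mapsto y^{1/p}$,
$$\limsup_nb_n^{-1}\log\mathrm P\big(\big|Z_n^\delta(U)/n-c|U|\big|\ge\varepsilon\big)\le-\Gamma(\varepsilon,\delta),\tag{9}$$
where $\Gamma(\varepsilon,\delta)=((cm+\varepsilon)^{1/p}-(cm)^{1/p})^2/(2\omega(\delta))$. This quantity does not depend on $U$ and tends to infinity as $\delta\to0$. Since $V_n\ge Z_n^\delta((0,m])$, the assertion about the lower tail follows.

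*Upper bound.* Fix $0<\varepsilon<x/2$ and $\delta>0$, and let $k=\lceil m/\delta\rceil$. Divide $(0,m]$ into finitely many cells of length at most $\varepsilon/(2kc)$. For a union $U$ of cells, let $Y_n(U)$ be the supremum of $\sum_j|S_n(I_j)|^p$ over at most $k$ disjoint intervals in $U$.

A partition of $(0,m]$ has at most $k$ intervals of length at least $\delta$. Let $U$ be the union of the cells meeting these long intervals, and $U'$ the union of the cells meeting the other intervals. At most $2k$ cells belong to both, so $c|U|+c|U'|\le cm+\varepsilon$. Thus $V_n$ is at most the maximum of $Y_n(U)+Z_n^\delta(U')$ over the finitely many pairs satisfying this inequality. If $V_n\ge n(cm+x)$, then for one such pair
$$Z_n^\delta(U')\ge n(c|U'|+\varepsilon)\qquad\text{or}\qquad Y_n(U)\ge n(x-2\varepsilon+c|U|).$$

The first event is covered by (9). The second requires $U\ne\emptyset$. Proposition 1 with an exponent in $(p,2)$ gives $\mathrm E[Y_n(U)^{1/p}]\le2k\,\mathrm E\|S_n\|_\infty=o(a_n)$, so Lemma 5 applies with $s^2=\sigma^2(|U|)$. Together these bounds yield
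$$\limsup_nb_n^{-1}\log\mathrm P\big(V_n\ge n(cm+x)\big)\le-\min\{\Gamma(\varepsilon,\delta),\Psi(x-2\varepsilon)\}.$$
Let $\delta\to0$ and then $\varepsilon\to0$.

*Lower bound.* Let $g$ be admissible with mass at most $\ell$ and $s^2=\operatorname{Var}\int g\,dN>0$. For $t>0$,
$$\liminf_nb_n^{-1}\log\mathrm P\Big(\int g\,dS_n\ge ta_n\Big)\ge-\frac{t^2}{2s^2}.\tag{10}$$
This follows from the blocking argument of de Acosta [2]. Split the individuals into $k_n=\lfloor b_n/M^2\rfloor$ groups of nearly equal size, and require each group to contribute at least $ta_n/k_n$. By the central limit theorem, the left side of (10) is at least $M^{-2}\log(1-\Phi(tM/s))$, where $\Phi$ is the standard normal distribution function. Now let $M\to\infty$.

Let $U'$ be the complement of the intervals of $g$. Then $|U'|\ge m-\ell$ and
$$V_n\ge\Big|\int g\,dS_n\Big|^p+Z_n^\delta(U').$$
Take $t^p=x+c\ell+\varepsilon$, and choose $\delta$ with $\Gamma(\varepsilon,\delta)>t^2/(2s^2)$. Then
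$$\mathrm P\big(V_n\ge n(cm+x)\big)\ge\mathrm P\Big(\int g\,dS_n\ge ta_n\Big)-\mathrm P\big(Z_n^\delta(U')\le n(c|U'|-\varepsilon)\big),$$
and the last term is negligible by (9) and (10). Letting $\varepsilon\to0$ and optimizing over $g$ and $\ell$ proves (8).

*Necessity.* Assume (8) and let $\gamma=1/(8\mathrm EK^2)$. Since $\Psi(x)\ge x^{2/p}/(2\mathrm EK^2)$, each $t$ with $t^p\ge2cm$ satisfies $\mathrm P(V_n\ge t^pn)\le e^{-\gamma t^2b_n}$ for large $n$.

Replacing $N_1$ by an independent copy changes $S_n(m)$ by $K_1'-K_1$, and $|S_n(m)|^p\le V_n$. Hence $\mathrm P(K_1-K_1'\ge2ta_n)\le2\mathrm P(V_n\ge t^pn)$. As $\mathrm P(K_1'\le2m)\ge1/2$, we obtain $\mathrm P(K\ge3ta_n)\le4e^{-\gamma t^2b_n}$ for large $n$. For large $y$, choose $n$ with $3ta_n\le y\le4ta_n$. This gives
$$\mathrm P(K\ge y)\le4\exp(-\gamma t^py^{2-p}/4).$$
Since $t$ can be arbitrarily large, (7) follows. ∎

We have $0<\Psi(x)<\infty$ and $\|S_n\|_{(p)}\le\|S_n\|_{[p]}$. The power of $n$ in (1) therefore cannot be improved for any of the processes considered here.

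## 3 Application to models for recurrent events

**Example 7.** Suppose each individual has exactly one event, so that $F_n$ is an empirical distribution function. Both theorems apply, and the variance in Theorem 4 is $\beta_p^2$. With $\kappa=4^{-1/q}\in(1/2,1)$, Appendix C shows that
$$\sigma^2(\ell)=\ell\max(1-\ell,\kappa),\qquad\text{so}\qquad\Psi(x)=\min_{0<\ell\le1}\frac{(x+c_p\ell)^{2/p}}{2\ell\max(1-\ell,\kappa)}.\tag{11}$$
For $\ell<1-\kappa$, the supremum in (5) is attained by one interval. For $\ell>1-\kappa$, it is attained by two intervals of equal mass and opposite sign.

As $x\to0$ we have $\Psi(x)\to0$, so the minimizers in (11) tend to zero. For large $x$ the minimizer is $\ell=1$. Thus, for every sufficiently large fixed $t$,
$$\mathrm P\big(n^{1/q}\|F_n-F\|_{(p)}\ge t\big)=\exp\big(-(2^{1-2/p}t^2+o(1))\,n^{(2-p)/p}\big).$$

The change from one interval to two is abrupt. The derivative of $\sigma^2$ jumps upwards at $1-\kappa$, so this point is never a minimizer. The sets of $x$ having a minimizer in $(0,1-\kappa]$ and in $[1-\kappa,1]$ are nonempty, closed in $(0,\infty)$, and cover it. Hence some $x_*$ has minimizers on both sides. At $x_*$, the concave function $\Psi^{p/2}$ has two supporting lines with different slopes, so $\Psi$ is not differentiable there.

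**Example 8.** Given a gamma frailty $Z$ with mean one and variance $\tau^2$, let $N$ be a Poisson process with mean function $ZF$. Then (3) holds with $D=1+\tau^2$, and (7) holds because $K$ has an exponential tail. The variance in Theorem 4 is $\beta_p^2m+\alpha_p^2(m+\tau^2m^2)$. Moreover,
$$\operatorname{Var}\int g\,dN=\int g^2\,dF+\tau^2\Big(\int g\,dF\Big)^2,$$
so a single interval is optimal and $\sigma^2(\ell)=\ell+\tau^2\ell^2$. For the Poisson process, $\tau=0$, minimization gives
$$\Psi(x)=\begin{cases}\dfrac{c_p}{p}\Big(\dfrac{2x}{2-p}\Big)^{(2-p)/p},&x\le(2-p)c_pm/p,\\[2ex]\dfrac{(x+c_pm)^{2/p}}{2m},&x>(2-p)c_pm/p.\end{cases}$$
This function is concave until the optimal interval fills the whole time axis, and convex afterwards.

**Example 9.** Suppose $N$ has compensator $\int\lambda\,dF$ for a predictable $\lambda\le D$. Then
$$\mathrm E[N(A)(N(A)-1)]=2\,\mathrm E\int_AN(A\cap[0,s))\,\lambda(s)\,F(ds)\le DF(A)^2,$$
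and the exponential supermartingale gives $\mathrm Ee^K\le\exp((e-1)Dm)$. Both theorems therefore apply. This covers an observed recurrent event process on a finite time interval, with censoring and a terminal event as in [9], whenever its intensity is bounded and its marginal rate is bounded away from zero.

**Example 10.** Let $U,U'$ be independent and uniform on $(0,1)$. Consider the processes with event times
$$\text{(i) }2U,\ 2U';\qquad\text{(ii) }U,\ 1+U';\qquad\text{(iii) }U,\ 1+U.$$
All three have $K=2$ and $F(t)=t$ on $[0,2]$. The first two satisfy (3), so they have the same normal limit, with variance $2\beta_p^2$.

Their tails differ. In case (i), $\sigma^2(2)=2\kappa$ by (11). In case (ii), let $w$ be the absolute coefficient of the interval of $g$ straddling $1$, if there is one. Let $w_1,w_2$ be the $\ell^q$ norms of the remaining coefficients in the two halves, so that $w^q+w_1^q+w_2^q\le1$. Half $j$ contributes a variance of at most
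$$\min\big\{\kappa(w^q+w_j^q)^{2/q},\ (w+2w_j)^2/4\big\}.$$
For the sum to approach $2\kappa$, the first bound forces $w_1,w_2\to0$, and the second then limits the sum to $1/2$. Hence $\sigma^2(2)<2\kappa$. Since $\Psi(x)\sim x^{2/p}/(2\sigma^2(m))$ as $x\to\infty$, the two rates are different.

In case (iii), $S_n$ repeats itself on the two halves. Lemmas 11(c) and 12 below give $V_n=2V_n((0,1])+o_{\mathrm P}(\sqrt n)$, so the limiting variance is $4\beta_p^2$. Condition (3) therefore cannot simply be removed from Theorem 4.

## 4 Concluding remarks

By Theorem 4 and the delta method, the seminorm $\|F_n-F\|_{(p)}$ fluctuates only at order $n^{-1/q-1/2}$. Consequently
$$\sqrt n\big(\|F_n-F\|_{[p]}-(c_pm)^{1/p}n^{-1/q}\big)=\sqrt n\,\|F_n-F\|_\infty+o_{\mathrm P}(1).$$
The seminorm determines the size of the full norm, while the smaller supremum term determines its fluctuations. In Example 7, the left side converges to the Kolmogorov distribution.

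We have no closed forms for $c_p$, $\alpha_p$ and $\beta_p$, and we have not shown that $\alpha_p\ne0$. The moment assumption in Theorem 4 has not been optimized, and deviations between the scales of the two theorems are not treated.

## Appendix A Localization of the $p$-variation

In this appendix, all intervals and points lie in an ambient interval, which is either $J_n=(0,nm]$ or $\mathbb R$.

Call $I$ *heavy* for $\zeta$ if $|\bar\zeta(I)|^p\ge\zeta(I)$. An interval that is not heavy can be replaced by the singletons at its points, which increases the sum in (2). Only heavy intervals are therefore needed there. Define
$$H_\zeta(s)=1\vee\sup\big\{|\bar\zeta(I)|:\ s\in I,\ |I|\le8|\bar\zeta(I)|^p\big\}.$$
Call $t$ a *cut* for $\zeta$ if $v(\zeta;(a,b])=v(\zeta;(a,t])+v(\zeta;(t,b])$ whenever $a<t<b$. Call $t$ a *$\lambda$-peak* if $\bar\zeta((a,t])\ge0\ge\bar\zeta((t,b])$ whenever $t-\lambda\le a\le t\le b\le t+\lambda$.

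**Lemma 11.** *Let $\zeta'$ be obtained by adding at most $k$ points to $\zeta$, where $k\ge1$. The case $\zeta'=\zeta$ is allowed.*

*(a) If $s\in I$ and $I$ is heavy for $\zeta'$, then $|\bar\zeta'(I)|\le2kH_\zeta(s)$ and $|I|\le8k^2H_\zeta(s)^2$.*

*(b) For every bounded interval $J$, $|v(\zeta';J)-v(\zeta;J)|\le4k\sum_{s\in\zeta'\setminus\zeta}H_\zeta(s)$.*

*(c) For $a<t<b$, $0\le v(\zeta;(a,b])-v(\zeta;(a,t])-v(\zeta;(t,b])\le4H_\zeta(t)^2$.*

*(d) If $t$ is a $\lambda$-peak of $\zeta$, no added point lies in $[t-\lambda,t+\lambda]$, and $8k^2H_\zeta(t)^2<\lambda$, then $t$ is a cut for both $\zeta$ and $\zeta'$.*

*Proof.* (a) Let $y=|\bar\zeta'(I)|$. Heaviness gives $|I|\le y^p+y$. If $y>2k$, then $|\bar\zeta(I)|\ge y/2$ and $|I|\le2y^p\le8|\bar\zeta(I)|^p$, so $y\le2H_\zeta(s)$. Thus $y\le2kH_\zeta(s)$ in every case, and the bound on $|I|$ follows.

(b) Apply $|y|^p-|y'|^p\le p|y|^{p-1}|y-y'|$ and (a), first to a family that is heavy for $\zeta'$ and then to one that is heavy for $\zeta$.

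(c) The lower bound is immediate. For the upper bound, remove the interval containing $t$ from a heavy family and use (a) with $k=1$.

(d) For either configuration, a heavy interval containing $t$ is shorter than $\lambda$ by (a). Its parts in $(-\infty,t]$ and $(t,\infty)$ have increments of opposite sign. Splitting it at $t$ therefore does not decrease the sum in (2). ∎

Let $\eta_i\subset J_n$ be the set of jump times of $N_i$ multiplied by $n$, and let $\eta=\bigcup_{i\le n}\eta_i$. Then
$$V_n=v(\eta;J_n),\qquad v_p(S_n-N_i)=v(\eta\setminus\eta_i;J_n).$$

**Lemma 12.** *Suppose $K$ has moments of all orders. Let $\zeta$ be $\eta$ or $\eta\setminus\eta_i$, and let $H_j$ be the supremum of $H_\zeta$ on $(j-1,j]\cap J_n$. For every $r\ge1$,*
$$\sum_{j=1}^{\lceil nm\rceil}\mathrm EH_j^r\le C_rn.$$
*On the ambient interval $\mathbb R$, the variable $\sup_{0<s\le1}H_\Pi(s)$ has moments of all orders.*

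*Proof.* For integers $j$ and $w\ge1$, let $I_j=(j,j+w]\cap J_n$. For $k\ge2$, Rosenthal's inequality [13] gives
$$\mathrm E|\zeta(I_j)-\mathrm E\zeta(I_j)|^k\le C_k\Big(n\,\mathrm E\eta_1(I_j)^k+\big(n\,\mathrm E\eta_1(I_j)^2\big)^{k/2}\Big).$$
We have $\eta_1(I_j)\le K$ and $\sum_j\eta_1(I_j)=wK$. By Hölder's inequality,
$$\big(\mathrm E\eta_1(I_j)^2\big)^{k/2}\le(w/n)^{k/2-1}\,\mathrm E\big[\eta_1(I_j)K^{k/2}\big].$$
Summing over $j$ yields
$$\sum_{j\in\mathbb Z}\mathrm E|\zeta(I_j)-\mathrm E\zeta(I_j)|^k\le C_knw^{k/2}.\tag{12}$$

Suppose $h<H_j\le2h$, where $h\ge2m+4$. Then some interval $I$ meeting $(j-1,j]$ has $|\bar\zeta(I)|>h$ and $|I|\le32h^p$. Round its endpoints to integers, outwards if $\bar\zeta(I)>0$ and inwards otherwise. This gives an interval $I'=(a,b]\cap J_n$ with $|\bar\zeta(I')|\ge h-2$. Since $|\mathrm E\bar\zeta(I')|\le m$, we have $|\zeta(I')-\mathrm E\zeta(I')|\ge h/2$.

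Both $b-a$ and $|a-j|$ are $O(h^p)$. Markov's inequality and (12) therefore give
$$\sum_j\mathrm P(h<H_j\le2h)\le C_kn\,h^{2p-k(1-p/2)}.$$
Choose $k$ large and sum over dyadic $h$ to obtain the first assertion.

If $N$ is a Poisson process of rate one on $(0,1]$, then $\eta$ is distributed as $\Pi\cap(0,n]$. Keep only the terms with $n/3<j<2n/3$, use stationarity, and let $n\to\infty$. Monotone convergence gives the second assertion. ∎

Call an open interval of length $R$ *good* for $\zeta$ if it contains $[t-\sqrt R,t+\sqrt R]$ for some $\sqrt R$-peak $t$. Part (b) below is a form of the classical Poisson approximation for superpositions [3].

**Lemma 13.** *(a) There is a $\gamma>0$ such that an interval of length $R$ fails to be good for $\Pi$ with probability at most $Ce^{-\gamma\sqrt R}$.*

*(b) Let $W\subseteq J_n$ be a finite union of intervals with $|W|\le n$, and let $k\le n$. The total variation distance between $(\eta_1\cup\dots\cup\eta_k)\cap W$ and a Poisson process of rate $k/n$ on $W$ is at most*
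$$\delta_n(W)=n\,\mathrm E\big[\eta_1(W)(\eta_1(W)-1)\big]+|W|^2/n.$$
*Under (3), $\delta_n(W)\le(D+1)|W|^2/n$.*

*Proof.* (a) If $u\mapsto\bar\Pi((0,u])$ attains its maximum over $[0,3\lambda]$ in $(\lambda,2\lambda)$, the maximizer is a $\lambda$-peak. By Donsker's theorem and the arcsine law, the probability of this is bounded away from zero for large $\lambda$. With $\lambda=\sqrt R$, there are $\lfloor\sqrt R/3\rfloor$ independent trials.

(b) Let $\chi$ be a point process whose mean measure $\nu$ has total mass at most one. Compare it with the process having at most one point and the same mean measure. Since $\mathrm P(\chi=\emptyset)\ge1-\nu(W)$, the law of the latter exceeds that of $\chi$ only on one-point configurations. The total excess is
$$\mathrm E[\chi(W);\chi(W)\ge2]\le\mathrm E[\chi(W)(\chi(W)-1)].$$
Apply this to $\eta_i\cap W$ and to a Poisson process of rate $1/n$, and add the errors over $i$. ∎

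## Appendix B Proofs of Proposition 2 and Lemma 3

*Proof of Proposition 2(a).* Let $e(L)=\mathrm Ev(\Pi;(0,L])$, which is finite, nondecreasing and at least $L$. Let $d=4\mathrm EH_\Pi(0)^2$, which is finite by Lemma 12. By Lemma 11(c), $e$ is superadditive and $e+d$ is subadditive. Hence $c_p$ exists, and
$$c_pL-d\le e(L)\le c_pL.\tag{13}$$
∎

*Proof of Proposition 2(b).* With probability tending to one as $R\to\infty$, both $(-R,0)$ and $(0,R)$ are good and $H_\Pi\le R^{1/5}$ on $[-R,R]$. By Lemma 11(d), each of these intervals then contains a common cut for $\Pi$ and $\Pi\cup\{0\}$. On this event, the difference defining $\xi$ is the same for all $a,b\ge R$. Thus $\xi$ exists almost surely. It has all moments, since $|\xi|\le4H_\Pi(0)$ by Lemma 11(b).

Suppose $\xi=z$ almost surely for a constant $z$. Form $\Pi^{(k)}$ by successively adding $k$ independent uniform points of $(0,1]$ to $\Pi$. The law of each $\Pi^{(k)}$ is absolutely continuous with respect to that of $\Pi$. By stationarity and Fubini's theorem, each added point therefore changes $v(\cdot\,;(-L,L])$ by $z$ for all large $L$. Lemma 11(c) now gives, almost surely and for every $k\ge1$,
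$$kz\ge(k-1)^p-v(\Pi;(0,1])-4H_\Pi(0)^2-4H_\Pi(1)^2.$$
This is impossible because $p>1$. ∎

*Proof of Proposition 2(c).* By restricting $N$ to $J$, we may take $J=(0,m]$. A *block* is a nonempty interval $(a,b]\cap J_n$ with integer $a,b$. Consider disjoint blocks $B$ with $b-a\le L\le n$. We have $v(\eta;B)\le(\eta(B)+L)^2$, so (12) with $w=1$ and $k=8$ gives $\sum_B\mathrm Ev(\eta;B)^4\le CnL^8$. The same holds for $\Pi$. Coupling on each block by Lemma 13(b) and using Hölder's inequality gives
$$\sum_B\big|\mathrm Ev(\eta;B)-e(|B|)\big|\le CL^2n^{1/4}\Big(\sum_B\delta_n(B)\Big)^{3/4}.\tag{14}$$

First fix an integer $L$. By Lemma 12, one of the $L$ integer grids with spacing $L$ has $\sum_t\mathrm EH_\eta(t)^2\le Cn/L$, where $t$ runs over its points in $J_n$. By Lemma 11(c), the blocks of this grid satisfy
$$0\le\mathrm EV_n-\sum_B\mathrm Ev(\eta;B)\le Cn/L.$$
Let $P_n$ be the number of ordered pairs of distinct jumps of $N$ at distance at most $L/n$. Then $\sum_B\delta_n(B)\le n\,\mathrm EP_n+mL=o(n)$ by dominated convergence. Equations (13) and (14) give $\limsup_n|\mathrm EV_n/n-c_pm|\le C/L$, with $C$ independent of $L$. Letting $L\to\infty$ proves the first assertion.

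Now assume (3). Let $R=\lceil n^{1/20}\rceil$ and divide $J_n$ into consecutive blocks $B_1,\dots,B_k$ of length $R$, the last possibly shorter. Write $v(\cdot)=v(\eta;\cdot)$ and set
$$T_n=\sum_{j=1}^{k-1}v(B_j\cup B_{j+1})-\sum_{j=2}^{k-1}v(B_j).$$
Then $V_n-T_n=\sum_{j=2}^{k-1}E_j$, where
$$E_j=\big[v(B_1\cup\dots\cup B_{j+1})-v(B_1\cup\dots\cup B_j)\big]-\big[v(B_j\cup B_{j+1})-v(B_j)\big].$$

Let $H_*=\sup H_\eta$. By Lemma 11(c), both brackets lie between $v(B_{j+1})$ and $v(B_{j+1})+4H_*^2$, so $|E_j|\le4H_*^2$. The brackets are equal if $B_j$ contains a cut. For large $n$, this is the case when $H_*\le R^{1/5}$ and the interior of $B_j$ is good. By Lemma 13, goodness fails with probability at most $CR^2/n$. Lemma 12 with $r$ large thus gives
$$\mathrm E|V_n-T_n|\le\frac{Cn}{R}\Big(R^{2/5}\frac{R^2}{n}+\mathrm E[H_*^2;H_*>R^{1/5}]\Big)=o(\sqrt n).$$

Apply (14) with $L=2R$ to the single blocks, to the pairs with $j$ odd, and to the pairs with $j$ even. In each case $\sum_B\delta_n(B)\le CR$, so the error is $O(n^{1/4}R^{11/4})=o(\sqrt n)$. Up to $o(\sqrt n)$, therefore, $\mathrm EV_n$ equals a quantity depending only on $n$, $m$ and $p$. This applies in particular when $N$ is a Poisson process, for which $\mathrm EV_n=e(nm)=c_pmn+O(1)$ by (13). The second assertion follows. ∎

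*Proof of Lemma 3.* (a) Let $\zeta=\eta\setminus\eta_i$. Lemma 11(b) gives
$$|A_{n,i}|^r\le4^rK_i^{2r-1}\sum_{s\in\eta_i}H_\zeta(s)^r\le4^r\Big(K_i^{4r-1}+\sum_{s\in\eta_i}H_\zeta(s)^{2r}\Big).$$
By independence, the last sum has expectation $n^{-1}\int_{J_n}\mathrm EH_\zeta(s)^{2r}\,ds$. This is bounded by Lemma 12.

(b) Condition on the two copies of $N_i$. Their jump times are almost surely distinct and lie in $(0,m)$. Let $R=\lceil n^{1/20}\rceil$. For large $n$, the windows $(s-R,s+R]$ around their rescaled jump times $s$ are disjoint and lie in $J_n$.

The other individuals form five independent groups: the first $i-1$, and four groups of size $n-i$. By Lemma 13(b), their points in the windows can be coupled with independent Poisson processes of rates $\theta$ and $1-\theta$, respectively, with failure probability $O(R^2/n)$. This includes the error $O(R/n)$ from rounding the rates.

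Let $\zeta^{jk}$ consist of the points of the first group and of group $jk$. By Lemmas 12 and 13(a), with probability tending to one, $\sup H_{\zeta^{jk}}\le R^{1/5}$ and both open halves of every window are good for $\zeta^{jk}$. By Lemma 11(d), each half then contains a point that is a cut both before and after copy $j$ of the individual is added. Splitting at these cuts gives
$$A^{jk}=\sum_s\Big[v\big(\zeta^{jk}\cup\{s\};(s-R,s+R]\big)-v\big(\zeta^{jk};(s-R,s+R]\big)\Big],$$
where $s$ runs over the rescaled jumps of copy $j$.

Translate each window to the origin and extend its Poisson processes independently to $\mathbb R$. By Proposition 2(b), each summand equals the corresponding value of $\xi$ with probability tending to one. This proves the convergence conditionally on the two copies, and dominated convergence removes the conditioning. ∎

## Appendix C The variance expression in Example 7

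One interval of mass $\ell$ with coefficient one gives variance $\ell(1-\ell)$. Two intervals of mass $\ell/2$ with coefficients $\pm2^{-1/q}$ give $\kappa\ell$. It remains to prove the upper bound in (11). Since $\ell\max(1-\ell,\kappa)$ is increasing, we may consider an admissible $g$ of mass exactly $\ell$.

The values of $g$ lie in some $[-b,a]$ with $a,b\ge0$ and $a^q+b^q\le1$. We may assume $a\ge b$ and $a>0$. Let $\mu\in[-b,a]$ be the average of $g$ over its intervals. Since $(a-g)(g+b)\ge0$,
$$\ell^{-1}\operatorname{Var}\int g\,dN\le f(\ell):=ab+(a-b)\mu-\ell\mu^2.$$
For fixed $a,b,\mu$, the function $f$ is affine and nonincreasing, with $f(0)\le a^2\le1$. It therefore suffices to show that $f(1-\kappa)\le\kappa$.

Write $a=u(1+s)$ and $b=u(1-s)$ with $0\le s\le1$, and let $s_0=(1-\kappa)/\kappa<1$. If $s\ge s_0$, then $f(1-\kappa)$ is nondecreasing in $\mu$ for $\mu\le a$, so it is at most $\kappa a^2\le\kappa$. If $s\le s_0$, maximization over all real $\mu$ gives
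$$f(1-\kappa)\le u^2(1+s^2/s_0).$$
The constraint $a^q+b^q\le1$ says that $u^2\phi(s)\le\kappa$, where
$$\phi(s)=\Big(\frac{(1+s)^q+(1-s)^q}{2}\Big)^{2/q}.$$
We thus need $\phi(s)\ge1+s^2/s_0$ on $[0,s_0]$. This holds at $0$, and at $s_0$ because $\phi(s_0)\ge\kappa(1+s_0)^2=1+s_0$. It then holds throughout, provided $\phi$ is concave as a function of $s^2$.

With $s=\tanh y$,
$$\frac{\phi'(s)}{2s}=\cosh(qy)^{2/q-1}\,\frac{\sinh((q-1)y)}{\sinh y}.$$
The logarithmic derivative of the right side with respect to $y$ is
$$\int_1^{q-1}\Big(\coth(ty)-\frac{ty}{\sinh^2(ty)}-\tanh(qy)\Big)\,dt.$$
For $z>0$, the inequality $\tanh z\le z$ gives $\coth z-z/\sinh^2z\le\tanh z$. The integrand is therefore nonpositive. This proves the concavity, and with it (11).
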